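# Optimal Weights and Optimal Convergence Rate of Isotropic Evolution Strategies on High-Dimensional Ellipsoids for Polynomial Population Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a large population can accelerate an isotropic Evolution Strategy with rank-based recombination weights. The objective is a convex quadratic with condition number at most a fixed $\kappa>1$, the dimension $d$ tends to infinity, and the population size $\lambda$ is polynomial in $d$. First, we compute the optimal expected progress of one generation over all step-sizes and all real weights. For $d^k\ll\lambda\ll d^{k+1}$ it is the progress of $k$ conjugate gradient steps, and it is attained by combinations of Hermite polynomials in the normal scores. Then, for $\lambda=d^{\alpha+o(1)}$ with $\alpha>1$ not an integer, and for spectra that fill $[1,\kappa]$, we prove that the optimal almost sure convergence rate tends to
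$$\lfloor\alpha\rfloor\,\ln\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
No rule that chooses the step-size and weights before each generation does better, and comparison-based rules tuned to the spectrum come arbitrarily close. With weights that are nonincreasing in the rank, $\lfloor\alpha\rfloor$ is replaced by $1$. With nonnegative weights summing to one, it is replaced by $0$.

**Key-words:** Evolution Strategies, Weighted Recombination, Large Populations, Log-linear Convergence, Krylov Spaces

## 1 Introduction

An Evolution Strategy (ES) with weighted recombination samples $\lambda$ Gaussian offspring around a parent in $\mathbb R^d$ and ranks them. It then moves the parent by a combination of the mutations, with coefficients that depend only on the ranks. Since the offspring can be evaluated in parallel, one wants to know how much speed a large $\lambda$ can buy, and with which weights. Speed is measured by the convergence rate, the limit of $\frac1n\ln\|\mathbf X_n\|$, where $\mathbf X_n$ is the $n$-th parent and the optimum is at the origin.

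For fixed $\lambda$ and $d\to\infty$, the optimal weights on the sphere are proportional to the expected normal order statistics [1]. Jebalia and Auger [2] raised the question for $\lambda\gg d$. They proved the log-linear behavior of the scale-invariant $(\mu/\mu_w,\lambda)$-ES on spherical functions and optimized the number $\mu$ of parents numerically. They observed a rate proportional to $\ln\lambda$, the order of the bounds of Teytaud and Fournier [3].

The closest later work is that of Akimoto, Auger and Hansen [4]. They analyze one generation on general convex quadratics, with nonincreasing weights, and find that the limiting optimal weights do not depend on the Hessian. Large populations are also studied in [5, 6], for one uniform sample in fixed dimension, and in [7], by approximations on the sphere. Log-linear convergence with recombination and realistic step-size rules is proved in [8, 9], without optimizing the rate. To our knowledge, the optimal rate of a recombining ES was not known on any non-spherical quadratic.

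We find this rate on high-dimensional ellipsoids with a fixed condition number $\kappa$. If the spectrum fills $[1,\kappa]$ and $\ln\lambda/\ln d$ tends to a non-integer larger than one, it equals
$$\left\lfloor\frac{\ln\lambda}{\ln d}\right\rfloor\ln\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+o(1).$$
The dependence on $\ln\lambda$ sought in [2] therefore takes the form of a staircase.

Recombination is usually viewed as a gradient estimator, which suggests that nothing more is gained once $\lambda\gg d$. We prove that this is true for nonincreasing weights and false in general. Oscillating weights extract the vectors $Hx,\dots,H^kx$ from a single ranking, where $H$ is the Hessian and $x$ the parent. Each further vector costs a factor $d$ in population size. The resulting algorithm has no covariance matrix and never uses a function value.

A similar staircase in the sample size is known for kernel regression [10]. Our proofs use several classical ideas: Cornish–Fisher expansions [11], which we rederive in the uniform form needed, the replacement of rank scores by independent scores [12], Talagrand's transportation inequality [13], and the potential theory of polynomial iterations [14].

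Section 2 defines the algorithm. Section 3 solves the problem for one generation. Section 4 constructs fast rules, and Section 5 proves their optimality. Full proofs are in the appendix.

**Preliminary Notations.** We fix $\kappa>1$, an integer $k\ge1$ and $\delta\in(0,\frac12]$, and put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \epsilon=d^{-1/2},\qquad \ell=\ln d .$$
Throughout, $\sqrt d\le\lambda\le d^{\bar k}$ for a fixed $\bar k$, and $d$ is large. The symbols $O$ and $o$ refer to $d\to\infty$, and $\tilde O$ also hides a power of $\ell$. These bounds, and the constants $c,C>0$, are deterministic and depend only on the fixed parameters. In particular they are uniform in the Hessian, the parent, the step-size and the weights.

We write $\|y\|_M^2=y^TMy$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$ for the weight $\varphi$. Finally, $\mathcal Q_k$ is the set of real polynomials $q(h)=1+q_1h+\dots+q_kh^k$.

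## 2 Mathematical Formulation of the Isotropic Evolution Strategy Minimizing Ellipsoidal Functions

The objective is $f(x)=g(\|x\|_H)$, where $g$ is strictly increasing and $H$ is symmetric with spectrum in $[1,\kappa]$. The law of $\mathbf X_0$ has a density.

At generation $n$, a step-size $\sigma_n>0$ and a weight vector $w_n\in\mathbb R^\lambda$ are chosen. Then independent vectors $\mathbf N_n^1,\dots,\mathbf N_n^\lambda$ with law $\mathcal N(0,I_d)$ are drawn. They are sorted so that $f(\mathbf X_n+\sigma_n\mathbf N_n^{i:\lambda})$ increases with $i$, and
$$\mathbf X_{n+1}=\mathbf X_n+\sigma_n\sum_{i=1}^\lambda w_n^i\,\mathbf N_n^{i:\lambda}. \tag{1}$$
For a single generation from $x\ne0$ with parameters $(\sigma,w)$, we denote the new parent by $\mathbf X'$.

A *rule* is any measurable choice of $(\sigma_n,w_n)$ as a function of the past. It may be randomized, and it may use $H$ and the position of the optimum.

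Weights are *monotone* if $w^1\ge\dots\ge w^\lambda$. This class includes the usual weights with any learning rate, and the negative weights of [1]. Weights are *convex* if they are nonnegative and sum to one, as in [2].

**Definition 1.** *Let $z_i=\Phi^{-1}(i/(\lambda+1))$. The Hermite weights of degree $j$ are*
$$u_j^i=\frac{d^{j/2}}{j!\,\lambda}\,\mathrm{He}_j(z_i),\qquad 1\le i\le\lambda .$$
*To a state $(x,\sigma)$ we associate*
$$a=\Big(\tfrac12\operatorname{tr}H^2+\frac{\|Hx\|^2}{\sigma^2}\Big)^{-1/2},\qquad B=a\sqrt d\,H,\qquad b=\frac{aHx}{\sigma},$$
$$\gamma_s=\frac{\operatorname{tr}B^{s+2}}{2d}+\frac{s+2}{2}\,b^TB^sb\qquad(s\ge1).$$

Note that $\|B\|\le\sqrt2\,\kappa$, $\|b\|\le1$ and $\gamma_s=O(1)$.

## 3 Optimal Weights and Step-size for One Generation

Below the population size $d^{k+1}$, every generation acts as a polynomial of degree $k$ in $H$, plus noise.

**Proposition 1.** *Let $\lambda\le d^{k+1-\delta}$. For all $(x,\sigma,w)$ there is a random $q\in\mathcal Q_k$ with the following properties.*

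*(i) Let $M$ be positive semidefinite with $\|M\|\le\kappa$ and $\operatorname{tr}M\ge d^{1-\delta/2}$. With probability $1-\tilde O(\epsilon)$,*
$$\|\mathbf X'\|_M^2=(1+o(1))\big(\|q(H)x\|_M^2+\sigma^2\|w\|^2\operatorname{tr}M\big). \tag{2}$$

*(ii) If $w$ is monotone, $q$ can be chosen so that, with probability $1-\tilde O(\epsilon)$, $|q_j|=\tilde O(\epsilon)|q_1|$ for all $j\ge2$.*

*(iii) If $w$ is convex, $q$ can be chosen so that $|q_j|=\tilde O(\epsilon)$ for all $j\ge1$.*

**Summary of the proof.** We condition on a fine discretization of the fitness values. This fixes the ranks and leaves the offspring independent. Their conditional means expand in the vectors $H^jx$, and a transportation inequality makes their fluctuations nearly Gaussian.

Conversely, the Hermite weights produce the powers of $H$ in triangular form.

**Proposition 2.** *For each fixed $j\ge1$,*
$$\sigma\sum_{i=1}^\lambda u_j^i\,\mathbf N^{i:\lambda}=\sum_{r=1}^jc_{jr}B^rx+e_j+\sigma\zeta_j. \tag{3}$$
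*Here $c_{jj}=1$, and $c_{jr}$ is a universal polynomial in $\gamma_1,\dots,\gamma_{j-r}$. The vector $e_j$ is deterministic, and*
$$\|e_j\|=\tilde O(\epsilon)\|Bx\|,\qquad E\|\zeta_j\|_H^2\le(1+o(1))\frac{d^j\operatorname{tr}H}{j!\,\lambda},\qquad \|E\zeta_j\|^2=o\Big(\frac{d^{j+1}}\lambda\Big).$$

**Summary of the proof.** We expand the mean step in powers of $\epsilon$, as a function of the normal score. The term of order $\epsilon^s$ is a polynomial of degree at most $s$. Hence $\mathrm{He}_j$ cancels every term larger than $\epsilon^j$.

**Theorem 1 (Optimal progress).** *Let $d^{k-1/2}\le\lambda\le d^{k+1/2}$. Then*
$$\inf_{\sigma>0,\ w\in\mathbb R^\lambda}E\|\mathbf X'\|_H^2=\min_{q\in\mathcal Q_k}\Big\{\|q(H)x\|_H^2+q_k^2\,\Theta_k\Big\}+o(\|x\|_H^2), \tag{4}$$
*where, with $0^0=1$,*
$$\Theta_k=\frac{k^k}{k!\,(k-1)^{k-1}}\cdot\frac{\operatorname{tr}H\,\big(\frac12\operatorname{tr}H^2\big)^{k-1}\|Hx\|^2}{\lambda}.$$
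*The value (4) is attained by a linear combination of $u_1,\dots,u_k$ with the step-size given by $\sigma^2=2(k-1+1/\ell)\|Hx\|^2/\operatorname{tr}H^2$.*

**Summary of the proof.** By the Cauchy–Schwarz inequality, a leading coefficient $q_k$ forces the noise in (2) to be at least $(1-o(1))q_k^2\Theta_k$. The Hermite weights realize the case of equality.

As $k$ varies, Theorem 1 covers every polynomial population size $\lambda\ge\sqrt d$. The ratio $\Theta_k/\|x\|_H^2$ has order $d^k/\lambda$. Applying the theorem with $k$ or $k+1$ gives
$$\inf_{\sigma,w}E\|\mathbf X'\|_H^2=\min_{q\in\mathcal Q_k}\|q(H)x\|_H^2+o(\|x\|_H^2)\qquad\text{if } d^k\ll\lambda\ll d^{k+1}.$$
This minimum is exactly the squared error after $k$ steps of the conjugate gradient method.

## 4 Log-Linear Convergence with Hermite Weights

The weights of Theorem 1 depend on the parent. We now use a fixed cycle $w^{(1)},\dots,w^{(L)}$ of weight vectors, with one of two step-size rules. Fix $L\ge1$ and put
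$$\vartheta=\frac2{\rho^{kL}+\rho^{-kL}}<\min\{1,2\rho^{kL}\}.$$

*Scale-invariant rule.* Use the $L$ weight vectors periodically, with $\sigma_n=\ell\,\|\mathbf X_n\|/\sqrt d$. For $L=1$ this is the algorithm of [2] with real weights.

*Comparison-based rule.* Start from any $\sigma_0>0$ and proceed in blocks of $L+1$ generations with a common step-size. In the first generation, keep the parent and test whether
$$\Big\|\frac1\lambda\sum_{i=1}^\lambda z_i\mathbf N^{i:\lambda}\Big\|\le\ell^{-2}. \tag{5}$$
If (5) holds, apply $w^{(1)},\dots,w^{(L)}$ and then multiply the step-size by $\vartheta$. Otherwise keep the parent for the whole block and then divide the step-size by $\vartheta$.

**Theorem 2.** *Let $\lambda\ge d^{k+\delta}$. There are linear combinations $w^{(1)},\dots,w^{(L)}$ of $u_1,\dots,u_k$, with bounded coefficients that depend on $H$ only through $\operatorname{tr}H^2,\dots,\operatorname{tr}H^{k+1}$, such that almost surely:*

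*(i) under the scale-invariant rule, $\ \limsup_n\frac1n\ln\|\mathbf X_n\|\le\frac{\ln\vartheta}{L}+o(1)$;*

*(ii) under the comparison-based rule, $\ \limsup_n\frac1n\ln\|\mathbf X_n\|\le\frac{\ln\vartheta}{L+1}+o(1)$.*

*For $k=1$ these weights are monotone.*

**Summary of the proof.** When $\sigma\sqrt d\gg\|x\|$, the coefficients in (3) hardly depend on the state. We choose the weights so that one cycle applies a Chebyshev polynomial of degree $kL$. For (ii), a Lyapunov function shows that the test corrects a step-size that is too small.

The main terms of both bounds tend to $k\ln\rho$ as $L$ grows. A single fixed weight vector already gives $k\ln\rho+\ln2+o(1)$.

**Remark 1.** (a) In Theorem 1 and Theorem 2(i), the weights can be required to sum to one.

(b) Knowledge of the traces can be avoided by dividing the $\lambda$ evaluations among $\tilde O(1)$ independent copies of the comparison-based rule. The best of their parents satisfies (ii), and this procedure needs only the bound $\kappa$ on the condition number.

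## 5 Optimal Convergence Rate

Theorem 1 does not bound the convergence rate. A rule could sacrifice progress in one generation to reach a position from which the next is very efficient. Moreover, $n$ tends to infinity before $d$ does. We show that such rules gain nothing when the spectrum has no large gaps.

**Definition 2.** *A sequence of matrices $H=H_d$ fills $[1,\kappa]$ if every open subinterval of length $\ell^{-3}$ contains at least $d^{1-o(1)}$ eigenvalues, uniformly over the subintervals.*

Examples are equally spaced eigenvalues and the standard ellipsoid, whose eigenvalues are $\kappa^{(i-1)/(d-1)}$. Some such assumption is needed, since on the sphere one exact gradient step reaches the optimum.

**Theorem 3.** *Let $\lambda\le d^{k+1-\delta}$, and let $H$ fill $[1,\kappa]$. Every rule satisfies, almost surely,*
$$\liminf_{n\to\infty}\frac1n\ln\|\mathbf X_n\|\ge k\ln\rho-o(1), \tag{6}$$
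*where $o(1)$ does not depend on the rule. If the rule uses only monotone weights, $k$ can be replaced by $1$. If it uses only convex weights, $k$ can be replaced by $0$.*

**Summary of the proof.** We cut the spectrum into short intervals and average the logarithms of the norms of the corresponding components of $\mathbf X_n$. The average is taken against the harmonic measure of $[1,\kappa]$ seen from $0$. Each root of the polynomial in Proposition 1 lowers it by at most $\ln(1/\rho)+o(1)$. An anti-concentration bound controls the intervals near the roots.

For a class of weights, let $\mathrm V^*$ be the infimum of the numbers $v$ such that some rule in the class has $\limsup_n\frac1n\ln\|\mathbf X_n\|\le v$ almost surely.

**Theorem 4 (Optimal convergence rate).** *Let $H$ fill $[1,\kappa]$, and let $\ln\lambda/\ln d\to\alpha$, where $\alpha>1$ is not an integer. Then*
$$\lim_{d\to\infty}\mathrm V^*=\begin{cases}\lfloor\alpha\rfloor\ln\rho&\text{for real weights,}\\ \ln\rho&\text{for monotone weights,}\\ 0&\text{for convex weights.}\end{cases}$$

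*Proof.* Theorem 3, with $k=\lfloor\alpha\rfloor$ and small $\delta$, gives the lower bounds. For the first two upper bounds, apply Theorem 2 with $k=\lfloor\alpha\rfloor$ or $k=1$, and let $d\to\infty$ and then $L\to\infty$. For the third, equal weights and $\sigma_n=2^{-n}$ keep $\mathbf X_n$ bounded almost surely. □

## 6 Conclusion

In the setting of Theorem 4, each factor $d$ in population size buys exactly one more Chebyshev step per generation. Tuning $\mu$, the learning rate or any monotone weights cannot go beyond the first step. The further steps require weights that sometimes favor a worse offspring over a better one.

These results concern speed per generation for the update (1). They do not bound algorithms that learn a covariance matrix or fit a model, which may be much faster at these population sizes. For integer $\alpha$, Theorem 1 gives the optimal one-generation progress, but we have only placed the long-run rate between the two adjacent steps.

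## Appendix

### Useful Definitions and Preliminary Results

We use two published results.

* **Talagrand's inequality [13].** A standard Gaussian vector conditioned on an event of probability $1/D$ can be coupled with an unconditioned one at mean squared distance at most $2\ln D$.
* **Gaussian matrices [15].** A $d\times\lambda$ matrix $Z$ of independent standard normal variables satisfies $P(\|Z\|>\sqrt d+\sqrt\lambda+t)\le e^{-t^2/2}$. Hence $E\|Z\|^4\le C(d+\lambda)^2$.

Fix $(x,\sigma)$ and put $A=aH=\epsilon B$. Then
$$\|b\|^2+\tfrac12\operatorname{tr}A^2=1,\qquad \|A\|=O(\epsilon),\qquad \sigma A^{r-1}b=A^rx. \tag{7}$$
For $\mathbf N\sim\mathcal N(0,I_d)$, let
$$\xi=b^T\mathbf N+\tfrac12(\mathbf N^TA\mathbf N-\operatorname{tr}A).$$
This is an increasing affine function of $\|x+\sigma\mathbf N\|_H^2$, so it determines the ranking. Let $F$ be its distribution function, and put
$$\eta=\Phi^{-1}(F(\xi)),\qquad T=F^{-1}\circ\Phi,\qquad \mathbf m(t)=E[\mathbf N\mid\xi=t].$$
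Thus $\eta$ is standard normal and $\xi=T(\eta)$. We write $\xi_i,\eta_i$ for the values associated with $\mathbf N^i$, and $\xi_{i:\lambda},\eta_{i:\lambda}$ for the sorted values.

**Lemma 1.** *For $0\le t\le2\ell$ we have $P(|\xi|>t)\le3e^{-t^2/2}$. The density $p$ of $\xi$ is positive on $[-2\ell,2\ell]$. Put $J_r=(-1)^rp^{(r)}/p$. For fixed $r$ and $S$, uniformly on this interval,*
$$\mathbf m(t)=\sum_{j=1}^SJ_j(t)A^{j-1}b+\tilde O(\epsilon^S)\|b\|, \tag{8}$$
$$J_r(t)=\sum_{s=0}^{S-1}\epsilon^sP_{r,s}(t)+\tilde O(\epsilon^S). \tag{9}$$
*Here $P_{r,0}=\mathrm{He}_r$, and $P_{r,s}$ is a polynomial of degree at most $r+s$ whose coefficients are universal polynomials in $\gamma_1,\dots,\gamma_s$.*

*Proof.* Work in an eigenbasis of $A$, with eigenvalues $a_l\in[a,\kappa a]$. On the strip $|\operatorname{Re}\theta|\le2\ell$ we have $\operatorname{Re}(1-\theta a_l)\in[\frac12,\frac32]$. There, Gaussian integration gives
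$$Ee^{\theta\xi}=e^{K(\theta)},\qquad E[\mathbf Ne^{\theta\xi}]=\theta(I_d-\theta A)^{-1}b\,e^{K(\theta)},$$
where
$$K(\theta)=\frac12\sum_l\Big[-\ln(1-\theta a_l)-\theta a_l+\frac{\theta^2b_l^2}{1-\theta a_l}\Big].$$
Differentiating, and using finite geometric expansions and (7), we get on the whole strip
$$K'(\theta)=\frac\theta2\sum_l\Big[\frac{a_l^2+b_l^2}{1-\theta a_l}+\frac{b_l^2}{(1-\theta a_l)^2}\Big]=\theta+\sum_{s=1}^{S-1}\epsilon^s\gamma_s\theta^{s+1}+O(\epsilon^S|\theta|^{S+1}). \tag{10}$$
In particular $K(\theta)=\theta^2/2+O(\epsilon|\theta|^3)$, and Chernoff's bound gives the tail estimate.

Let $\theta=t+\mathrm iv$ with $|t|\le2\ell$, and put $y=v^2/(1+a^2v^2)$. Then
$$K(t)-\operatorname{Re}K(\theta)=\sum_l\Big[\frac14\ln\Big(1+\frac{v^2a_l^2}{(1-ta_l)^2}\Big)+\frac{b_l^2v^2}{2(1-ta_l)|1-\theta a_l|^2}\Big].$$
This is at least $c\,[\,d\ln(1+a^2v^2)+\|b\|^2y\,]$. Since $\ln(1+a^2v^2)\ge a^2y$ and $da^2+\|b\|^2\ge\kappa^{-2}$, it is also at least $c\,[\,d\ln(1+a^2v^2)+y\,]$ with a smaller $c$. Moreover $1+v^2\le(1+a^2v^2)(1+y)$. So for each fixed $R$ and large $d$,
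$$|e^{K(\theta)-\theta t}|\le C_R\,\varphi(t)(1+v^2)^{-R}. \tag{11}$$

This decay justifies Fourier inversion on vertical lines of the strip, and any fixed number of differentiations. On the line $\operatorname{Re}\theta=t$,
$$p(t)=\frac1{2\pi}\int e^{K(\theta)-\theta t}\,dv=(1+o(1))\varphi(t),$$
because $K(\theta)-\theta t=-(t^2+v^2)/2+\tilde O(\epsilon)$ for $|v|\le\ell$. Define
$$\langle\psi\rangle=\frac1{2\pi p(t)}\int\psi(\theta)e^{K(\theta)-\theta t}\,dv .$$
By (11), $\langle\psi\rangle=\tilde O(1)$ whenever $|\psi|$ is bounded by a fixed power of $1+|\theta|$. Inversion gives $J_r=\langle\theta^r\rangle$ and $\mathbf m=\langle\theta(I_d-\theta A)^{-1}b\rangle$. Expanding the resolvent proves (8).

Integration by parts gives $\langle(K'-t)\theta^r\rangle=-rJ_{r-1}$. With (10), this yields
$$J_{r+1}=tJ_r-rJ_{r-1}-\sum_{s=1}^{S-1}\epsilon^s\gamma_sJ_{r+s+1}+\tilde O(\epsilon^S).$$
Start from $J_0=1$ and $J_r=\tilde O(1)$. Induction on $S$, and on $r$ for each $S$, proves (9) with $P_{0,0}=1$, $P_{0,s}=0$ for $s\ge1$, and
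$$P_{r+1,s}=tP_{r,s}-rP_{r-1,s}-\sum_{j=1}^s\gamma_jP_{r+j+1,s-j}.$$
This recursion preserves the degree bound. For $s=0$ it is the Hermite recursion. □

We write $\operatorname{logit}y=\ln\frac y{1-y}$. The derivative of $\operatorname{logit}\Phi$ is bounded below by a positive constant, so
$$|v-v'|\le C\,|\operatorname{logit}\Phi(v)-\operatorname{logit}\Phi(v')|. \tag{12}$$

**Lemma 2.** *For fixed $r$ and $S$, uniformly for $|v|\le\ell/3$, we have $T(v)=v+\tilde O(\epsilon)$ and*
$$J_r(T(v))=\sum_{s=0}^{S-1}\epsilon^sQ_{r,s}(v)+\tilde O(\epsilon^S),$$
*where the polynomials $Q_{r,s}$ have the properties stated for $P_{r,s}$ in Lemma 1.*

*Proof.* Say that a formal series $\sum_s\epsilon^sR_s(v)$ has *type* $j$ if each $R_s$ is a polynomial of degree at most $j+s$. Types add under multiplication, and differentiation lowers the type by one. Substituting a series of type $1$ for $v$ preserves the type.

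We look for $\tilde T=v+\sum_{s=1}^{S-1}\epsilon^sT_s(v)$, of type $1$, that makes the following quantity small:
$$\frac{d}{dv}\ln\frac{p(\tilde T)\tilde T'}{\varphi}=v-J_1(\tilde T)\tilde T'+\frac{\tilde T''}{\tilde T'}. \tag{13}$$
After inserting (9), the right side has type $1$ and no term of order $\epsilon^0$. Its coefficient of $\epsilon^s$ is $T_s''-vT_s'-T_s$ plus a polynomial of degree at most $s+1$, determined by $T_1,\dots,T_{s-1}$ and $\gamma_1,\dots,\gamma_s$.

The operator $R\mapsto R''-vR'-R$ maps $\mathrm{He}_j$ to $-(j+1)\mathrm{He}_j$. We can therefore choose the $T_s$ successively so that these coefficients vanish. The coefficients of $T_s$ are then universal polynomials in $\gamma_1,\dots,\gamma_s$.

On $[-\ell,\ell]$ we have $\tilde T=v+\tilde O(\epsilon)$ and $\tilde T'=1+\tilde O(\epsilon)$, and (13) is $\tilde O(\epsilon^S)$. Hence
$$p(\tilde T)\tilde T'=C_0\,\varphi\,(1+\tilde O(\epsilon^S))$$
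for some number $C_0$. By Lemma 1, $\xi$ lies outside $\tilde T([-\ell,\ell])$ with probability $O(e^{-\ell^2/3})$. Integrating gives $C_0=1+\tilde O(\epsilon^S)$.

For $|v|\le\ell/2$, both $\Phi(v)$ and $1-\Phi(v)$ exceed $e^{-\ell^2/7}$. Integrating from each end therefore shows that
$$\frac{F(\tilde T(v))}{\Phi(v)}=1+\tilde O(\epsilon^S),\qquad \frac{1-F(\tilde T(v))}{1-\Phi(v)}=1+\tilde O(\epsilon^S).$$
By (12), $\Phi^{-1}(F(\tilde T(v)))=v+\tilde O(\epsilon^S)$. The intermediate value theorem and the bound on $\tilde T'$ give $T=\tilde T+\tilde O(\epsilon^S)$ on $[-\ell/3,\ell/3]$. Substituting this into (9), which has type $r$, completes the proof. □

**Lemma 3.** *For fixed $j\ge1$, let $\Delta_i=\mathrm{He}_j(z_i)-\mathrm{He}_j(\eta_{i:\lambda})$. Then $E\big(\sum_i\Delta_i^2\big)^2=\tilde O(1)$.*

*Proof.* Put $i'=\lambda+1-i$. The variable $\operatorname{logit}\Phi(\eta_{i:\lambda})-\operatorname{logit}\Phi(z_i)$ has the law of $\ln(\Gamma/i)-\ln(\Gamma'/i')$, where $\Gamma,\Gamma'$ are independent Gamma variables with shapes $i,i'$. Its $L^8$ norm is $O(\min(i,i')^{-1/2})$. By (12), so is that of $\eta_{i:\lambda}-z_i$.

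Every fixed moment of $\max_i(|\eta_i|+|z_i|)$ is $\tilde O(1)$. Hölder's inequality thus gives $\|\Delta_i^2\|_{L^2}=\tilde O(1)/\min(i,i')$. Summing over $i$ proves the claim. □

**Cells.** Given an integer $D$, divide $[0,1]$ into $D$ equal cells. Let $\mathcal C$ be the $\sigma$-algebra that records the cell of each $F(\xi_i)$. Given $\mathcal C$, the $\mathbf N^i$ are independent, and each is a standard Gaussian vector conditioned on an event of probability $1/D$. With probability at least $1-\lambda^2/(2D)$ the $\lambda$ cells are distinct, and then they determine the ranking.

**Lemma 4.** *Let $\Pi$ be an orthogonal projector with $\Pi x\ne0$. For all $\sigma$, $w$ and $y>0$,*
$$P\big(\|\Pi\mathbf X'\|\le e^{-y}\|\Pi x\|\big)\le4\lambda^2e^{-y/4}.$$

*Proof.* Put $t=e^{-y/2}$. We may assume $t\le\frac12$. Let $\mathbf e=\Pi x/\|\Pi x\|$ and $Y=\sum_iw^i\,\mathbf e^T\mathbf N^{i:\lambda}$. The event implies $\big|\|\Pi x\|+\sigma Y\big|\le t^2\|\Pi x\|$.

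If $\sigma\|w\|\le t\|\Pi x\|$, the Cauchy–Schwarz inequality then forces $\sum_i(\mathbf e^T\mathbf N^i)^2\ge1/(4t^2)$. This has probability at most $4\lambda t^2$.

Otherwise $Y$ must lie in a fixed interval of length $2t\|w\|$. Take $D=\lceil t^{-1/2}\rceil$ and condition on distinct cells. Some offspring has a weight of modulus at least $\|w\|/\sqrt\lambda$, and its coordinate along $\mathbf e$ has conditional density at most $D/\sqrt{2\pi}$. Conditioning also on the other offspring bounds the total probability by
$$\frac{\lambda^2}{2D}+Dt\sqrt\lambda\le3\lambda^2\sqrt t.\qquad\square$$

### Proof of Proposition 1

Assume $w\ne0$, since otherwise $q=1$ works. Let $\bar w$ be any real number with $\lambda\bar w^2\le2\|w\|^2$, and put $\tilde w^i=w^i-\bar w$. When all $|\xi_i|\le\ell$, define
$$q_j=a^j\sum_i\tilde w^iJ_j(\xi_{i:\lambda}),\qquad1\le j\le k. \tag{14}$$
Otherwise put $q=1$. We prove (i) for every such $\bar w$.

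**Proof of (i).** Take $D=\lambda^2d$. With probability $1-O(1/d)$, the cells are distinct and none is the first or the last. On this event all $|\xi_i|\le\ell$, because $P(|\xi|>\ell)<1/D$. Condition on $\mathcal C$ within this event, and let $r(i)$ be the rank of offspring $i$.

Apply Talagrand's inequality independently to each offspring. This gives conditionally independent pairs $(\mathbf N^i,\mathbf G^i)$, with $\mathbf G^i$ standard Gaussian and $E[\|\mathbf N^i-\mathbf G^i\|^2\mid\mathcal C]\le2\ln D$. The vectors
$$\mathbf E^i=\mathbf N^i-\mathbf G^i-\mathbf m(\xi_i)$$
are conditionally independent and centered. By Lemma 1, their second moments are $\tilde O(1)$. The vector $\mathbf G=\sum_iw^{r(i)}\mathbf G^i/\|w\|$ is standard Gaussian, and
$$\sum_iw^i\mathbf N^{i:\lambda}=\sum_i\tilde w^i\mathbf m(\xi_{i:\lambda})+\|w\|\mathbf G+\sum_iw^{r(i)}\mathbf E^i+\bar w\sum_i\mathbf m(\xi_i).$$

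The third term has conditional second moment $\tilde O(\|w\|^2)$. The fourth has unconditional second moment $\tilde O(\|w\|^2)$, since the $\mathbf m(\xi_i)$ are independent and centered, and
$$E\|\mathbf m(\xi)\|^2\le\tilde O(1)+E\big[\|\mathbf N\|^2\mathbb 1_{\{|\xi|>\ell\}}\big]=\tilde O(1).$$
Both terms thus have norm at most $d^{1/4}\|w\|$, with probability $1-\tilde O(\epsilon)$.

In the first term, apply (8) with $S=k$. The remainder has norm $\tilde O(\epsilon^k\sqrt\lambda)\|w\|$. With (7), we obtain
$$\mathbf X'=q(H)x+\sigma\|w\|(\mathbf G+\mathbf R),\qquad\|\mathbf R\|=\tilde O(d^{(1-\delta)/2})=o(\sqrt{\operatorname{tr}M}). \tag{15}$$

The vector $q(H)x$ lies in the deterministic space $\mathcal K=\operatorname{span}(x,Hx,\dots,H^kx)$. Note that $\operatorname{tr}M\ge d^{3/4}$. By the inequalities of Chebyshev and Markov, the following hold with probability $1-O(\epsilon)$:

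* $\|\mathbf G\|_M^2=(1+O(d^{-1/8}))\operatorname{tr}M$;
* the projection of $M^{1/2}\mathbf G$ on $M^{1/2}\mathcal K$ has norm at most $d^{1/4}=o(\sqrt{\operatorname{tr}M})$.

Expanding the squared $M$-norm of (15) now gives (2).

**Proof of (ii).** Let $i_0=\lceil\lambda/2\rceil$ and $\bar w=w^{i_0}$. At least half of the weights have modulus at least $|\bar w|$, so this choice is allowed.

The averages of $z_i$ over $i\le i_0$ and over $i>i_0$ tend to $-\sqrt{2/\pi}$ and $\sqrt{2/\pi}$. By Lemmas 2 and 3, with probability $1-\tilde O(\epsilon)$ the corresponding averages of $\xi_{i:\lambda}$ are at most $-\frac12$ and at least $\frac12$.

The $\tilde w^i$ are nonincreasing, nonnegative on the first half and nonpositive on the second. Chebyshev's sum inequality on each half gives
$$\sum_i\tilde w^i\xi_{i:\lambda}\le-\tfrac12\sum_i|\tilde w^i|.$$
Since $J_1(t)=t+o(1)$, we get $|q_1|\ge\frac a3\sum_i|\tilde w^i|$. On the other hand, $|q_j|=\tilde O(a^j)\sum_i|\tilde w^i|$ and $a=O(\epsilon)$.

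**Proof of (iii).** Take $\bar w=0$. Since $\sum_i|w^i|=1$, (14) gives $|q_j|=\tilde O(a^j)$. □

### Proof of Proposition 2

With $\Delta$ as in Lemma 3,
$$\sum_iu_j^i\mathbf N^{i:\lambda}=\frac{d^{j/2}}{j!\,\lambda}\sum_i\mathrm{He}_j(\eta_i)\mathbf N^i+\frac{d^{j/2}}{j!\,\lambda}\sum_i\Delta_i\mathbf N^{i:\lambda}. \tag{16}$$
The last sum has norm at most $\|Z\|\,\|\Delta\|$, where $Z$ has columns $\mathbf N^i$. The second term therefore has second moment
$$\tilde O\big(d^j(d+\lambda)/\lambda^2\big)=o(d^{j+1}/\lambda).$$

The first term is an average of independent vectors. Since $\mathbf N^TH\mathbf N$ has mean $\operatorname{tr}H$ and variance $O(d)$, the variance of this term in the $H$-norm is at most
$$\frac{d^j}{(j!)^2\lambda}E\big[\mathrm{He}_j(\eta)^2\,\mathbf N^TH\mathbf N\big]=(1+o(1))\frac{d^j\operatorname{tr}H}{j!\,\lambda}.$$

Its mean is $\epsilon^{-j}E[\mathrm{He}_j(\eta)\,\mathbf m(T(\eta))]/j!$. The contribution of $\{|\eta|>\ell/3\}$ is smaller than every power of $\epsilon$, by the Cauchy–Schwarz inequality. We let $\zeta_j$ be the sum of this contribution, the centered first term and the second term of (16). It satisfies the stated bounds.

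For $|\eta|\le\ell/3$, (7), (8) and Lemma 2 give
$$\sigma\,\mathbf m(T(\eta))=\sum_{r\ge1,\ s\ge0,\ r+s\le j}\epsilon^{r+s}Q_{r,s}(\eta)B^rx+\tilde O(\epsilon^{j+1})\|Bx\|.$$
Multiply by $\epsilon^{-j}\mathrm{He}_j(\eta)/j!$ and integrate. The remainder, and the error from extending the polynomial integrals to $\mathbb R$, form $e_j$. Terms with $r+s<j$ vanish by orthogonality, because $\deg Q_{r,s}<j$. The remaining terms give (3), with $c_{jr}$ the coefficient of $v^j$ in $Q_{r,j-r}(v)$. □

### Proof of Theorem 1

Write $\sigma^2=2\tau\|Hx\|^2/\operatorname{tr}H^2$ with $\tau>0$. Then
$$\sigma^2a^{-2k}=\tau(1+1/\tau)^k\big(\tfrac12\operatorname{tr}H^2\big)^{k-1}\|Hx\|^2 .$$
The infimum of $\tau(1+1/\tau)^k$ is $k^k/(k-1)^{k-1}$. Hence
$$\frac{\sigma^2a^{-2k}\operatorname{tr}H}{k!\,\lambda}\ge\Theta_k, \tag{17}$$
with asymptotic equality for $\tau=k-1+1/\ell$.

**Lower bound.** Use Proposition 1 with $\delta=\frac12$, $M=H$ and $\bar w=0$. By Lemma 2 and the law of large numbers, $\sum_iJ_k(\xi_i)^2=(1+o(1))k!\,\lambda$ with probability $1-o(1)$. By (14), we then have
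$$q_k^2\le(1+o(1))\,a^{2k}\|w\|^2k!\,\lambda .$$
With (17), this gives $\sigma^2\|w\|^2\operatorname{tr}H\ge(1-o(1))q_k^2\Theta_k$. So by (2), with probability $1-o(1)$, $\|\mathbf X'\|_H^2$ is at least $1-o(1)$ times the minimum in (4). That minimum is at most $\|x\|_H^2$, and the lower bound follows.

**Upper bound.** Factor $q(h)=\prod(1-h/r)$ over its complex roots $r$. Replacing every root of modulus less than one by $1$ increases neither $|q_k|$ nor $|q(h)|$ for $h\ge1$. Thus the minimum in (4) is attained at some $q$ with $|q_j|\le\binom kj$. It satisfies $q_k^2\Theta_k\le\|x\|_H^2$.

Take $\tau=k-1+1/\ell$ and put $\beta=a\sqrt d$, so that $B=\beta H$ and $1/\beta=\tilde O(1)$. Solve the triangular system
$$\sum_{j=r}^k\alpha_jc_{jr}=q_r\beta^{-r},\qquad1\le r\le k. \tag{18}$$
Then $\alpha_j=\tilde O(1)$ and $\alpha_k=q_k\beta^{-k}$. For $w=\sum_j\alpha_ju_j$, Proposition 2 gives
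$$\mathbf X'=q(H)x+\sum_j\alpha_je_j+\sigma\sum_j\alpha_j\zeta_j .$$
The terms $\alpha_je_j$ are $o(\|x\|)$. Since $\sigma^2d=O(\|x\|^2)$, each noise term with $j<k$ has second moment $\tilde O(d^{k-1}/\lambda)\|x\|^2=o(\|x\|^2)$.

By the asymptotic equality in (17), the last term $\mathbf Y=\sigma\alpha_k\zeta_k$ satisfies $E\|\mathbf Y\|_H^2\le(1+o(1))q_k^2\Theta_k$ and $\|E\mathbf Y\|=o(\|x\|)$. Expanding $E\|\mathbf X'\|_H^2$ proves (4). □

### Proof of Theorem 2

**The weights.** The Chebyshev polynomial of degree $kL$ for $[1,\kappa]$, normalized to equal $1$ at $0$, has maximum modulus $\vartheta$ on $[1,\kappa]$ and has all its roots there. Write it as a product $q^{(1)}\cdots q^{(L)}$ of elements of $\mathcal Q_k$. Their coefficients are bounded.

Put $\beta_0=(2d/\operatorname{tr}H^2)^{1/2}\in[\sqrt2/\kappa,\sqrt2]$ and $\gamma_s^0=\beta_0^{s+2}\operatorname{tr}H^{s+2}/(2d)$. By (7),
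$$B=\sqrt{1-\|b\|^2}\;\beta_0H,\qquad\gamma_s=\gamma_s^0+O(\|b\|^2).$$
For each $q^{(m)}$, solve (18) with $\beta_0,\gamma^0$ in place of $\beta,\gamma$, and set $w^{(m)}=\sum_j\alpha_ju_j$. The $\alpha_j$ are bounded and depend only on the stated traces. For $k=1$ we have $\alpha_1<0$, so the weights are monotone.

Put $y=\|x\|/(\sigma\sqrt d)$. Definition 1 gives $c\min(1,y)\le\|b\|\le C\min(1,y)$. By Proposition 2, a generation with weights $w^{(m)}$ satisfies, from every state,
$$\|\mathbf X'-q^{(m)}(H)x\|\le\big(o(1)+C\min(1,y^2)\big)\|x\|+\sigma\|\zeta\|,\qquad E\|\zeta\|^2=O(d^{1-\delta}). \tag{19}$$

**Proof of (i).** Here $y=1/\ell$, so the right side of (19) is $o(\|x\|)$ in $L^2$. Over one cycle this gives
$$E\big[\|\mathbf X_{n+L}\|^2\mid\mathbf X_n\big]\le(\vartheta+o(1))^2\|\mathbf X_n\|^2 .$$
Within a cycle, the second moment grows by at most a constant factor. Conditionally on $\mathbf X_0$, Markov's inequality and the Borel–Cantelli lemma give (i).

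**Proof of (ii).** For the state $(x,\sigma)$ at the start of a block, put
$$s=\sigma\sqrt d/\ell^4,\qquad W=\max(s,\|x\|)^2/s\ \ge\|x\|.$$
Let $W'$ be the value at the start of the next block. We show that $EW'\le(\vartheta+o(1))W$.

By Proposition 2 with $j=1$, the vector in (5) is $b+o(\|b\|)+\epsilon\zeta_1$, and $E\|\epsilon\zeta_1\|^2=O(d^{-\delta})$. So the test succeeds with probability $o(1)$ if $y>\ell^{-1}$, and fails with probability $o(1)$ if $y<\ell^{-3}$.

Suppose the test fails. Then $W'\le W/\vartheta$. If moreover $y\ge\ell^{-3}$, then $\|x\|\ge\ell s$, and so $W'=\vartheta W$.

Suppose the test succeeds. Let $U$ be the sum of the $L$ noise terms $\sigma\|\zeta\|$ from (19). These come from fresh offspring, so $EU^2=o(s^2)$ conditionally on the test. By (19), every parent in the block has norm at most $C(\|x\|+U)$. Hence $EW'\le CW$.

If moreover $y\le\ell^{-1}$, insert this norm bound into (19), distinguishing the cases $U\le\|x\|$ and $U>\|x\|$. Each error is then at most $o(\|x\|)+CU$. The last parent thus has norm at most $(\vartheta+o(1))\|x\|+CU$, and
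$$EW'\le\frac{E\big[(\vartheta+o(1))\max(s,\|x\|)+CU\big]^2}{\vartheta s}=(\vartheta+o(1))W .$$

Combining the cases gives $EW'\le(\vartheta+o(1))W$ for every $y$. We conclude as in (i). □

**Proof of Remark 1.** (a) Add $(1-\sum_iw^i)/\lambda$ to every weight. This changes $\mathbf X'$ by a vector with second moment $\sigma^2d\,(1-\sum_iw^i)^2/\lambda$, and $\sigma^2d=\tilde O(\|x\|^2)$ in both settings. By symmetry, $\sum_iu_1^i=0$. For $2\le j\le k$, Lemma 3 and $E\,\mathrm{He}_j(\eta)=0$ give $\sum_iu_j^i=\tilde O(\sqrt{d^j/\lambda})$, and $d^j/\lambda^2\le1/d$. So the change is $o(\|x\|)$ in $L^2$.

(b) The $kL$ coefficients lie in a cube that depends only on $\kappa$, $k$ and $L$. Run one copy for each point of a grid of mesh $1/\ell$ in this cube. Each copy can receive $d^{k+\delta/2}$ offspring and one evaluation of its parent. For the nearest grid point, (19) holds with $\delta/2$ in place of $\delta$. The best parent has norm at most $\sqrt\kappa$ times that of the parent of this copy. □

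### Proof of Theorem 3

**Step 1: the potential.** Let $\omega$ be the law of $h\in[1,\kappa]$ when $1/h$ has the arcsine law on $[1/\kappa,1]$. An interval of length $t$ has $\omega$-measure $O(\sqrt t)$. The classical formula for the logarithmic potential of the arcsine law, a case of Jensen's formula, gives
$$\int\ln|h^{-1}-z|\,d\omega\ge\ln\frac{1-\kappa^{-1}}4\quad(z\in\mathbb C),\qquad\int\ln h^{-1}\,d\omega=\ln\frac{(1+\kappa^{-1/2})^2}4 .$$
Subtracting, we get
$$\int\ln|1-h/r|\,d\omega(h)\ge\ln\rho\qquad\text{for all }r\in\mathbb C\setminus\{0\}. \tag{20}$$

Partition $[1,\kappa]$ into $O(\ell^3)$ intervals $I$ with lengths in $[\ell^{-3},2\ell^{-3}]$. Let $\Pi_I$ be the spectral projectors of $H$. By Definition 2, their ranks are at least $d^{1-\delta/2}$ for large $d$. Define
$$\Psi(x)=\sum_I\omega(I)\ln\|\Pi_Ix\|\le\ln\|x\| .$$
Almost surely $\Psi(\mathbf X_0)$ is finite, and by Lemma 4 so is every $\Psi(\mathbf X_n)$.

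**Step 2: polynomials.** For $q\in\mathcal Q_k$, call $I$ *bad* if it lies within distance $\ell^{-5/2}$ of a complex root of $q$, and *good* otherwise. The bad intervals have total $\omega$-measure $O(\ell^{-5/4})$. On a good interval, $\ln|q|$ varies by $O(\ell^{-1/2})$.

Let $\mathcal G$ be the union of the good intervals, and let $r$ be a root. If $|r|<\frac12$, then $\ln|1-h/r|\ge0$ on $[1,\kappa]$. Otherwise $\ln|1-h/r|\le\ln(1+2\kappa)$, so removing the bad intervals lowers the integral (20) by at most $o(1)$. In both cases $\int_{\mathcal G}\ln|1-h/r|\,d\omega\ge\ln\rho-o(1)$. Summing over the roots gives, uniformly in $q$,
$$\sum_{I\text{ good}}\omega(I)\ln\inf_I|q|\ge k\ln\rho-o(1). \tag{21}$$

A root whose modulus tends to infinity contributes only $o(1)$ to this sum. Under Proposition 1(iii) all roots do so, and (21) holds with $0$ in place of $k$.

Under Proposition 1(ii), every limit point of $q/\max(1,|q_1|)$ as $d\to\infty$ is a nonzero polynomial of degree at most one. By Hurwitz's theorem, all roots but at most one tend to infinity, uniformly over such $q$. So (21) holds with $1$ in place of $k$. These replacements carry through the rest of the proof.

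**Step 3: one generation.** Fix $(x,\sigma,w)$ with $\Psi(x)$ finite. Apply Proposition 1 with each $M=\Pi_I$. On an event $\mathcal E$ of probability $1-\tilde O(\epsilon)$, which in the monotone case includes the event of Proposition 1(ii), we have
$$\|\Pi_I\mathbf X'\|\ge(1-o(1))\inf_I|q|\;\|\Pi_Ix\|\qquad\text{for all }I. \tag{22}$$
Put
$$R_I=\Big(\ln\frac{\|\Pi_Ix\|}{\|\Pi_I\mathbf X'\|}-12\ln\lambda\Big)^+ .$$
Lemma 4 gives $P(R_I>t)\le4e^{-t/4}/\lambda$. Hence $ER_I$ and $ER_I^2$ are $O(1/\lambda)$.

On $\mathcal E$, use (21) and (22) for the good intervals. In all other cases, bound the decrease of $\ln\|\Pi_Ix\|$ by $12\ln\lambda+R_I$. This yields
$$\big(\Psi(x)-\Psi(\mathbf X')\big)^+\le k\ln\frac1\rho+o(1)+12\ln\lambda\,\big(C\ell^{-5/4}+\mathbb 1_{\mathcal E^c}\big)+\sum_I\omega(I)R_I .$$
Since $\ln\lambda=O(\ell)$, the left side has mean at most $k\ln(1/\rho)+o(1)$ and a bounded second moment. Both bounds are uniform in $(x,\sigma,w)$.

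**Step 4: all generations.** Under any rule, the bounds of Step 3 hold conditionally on the past and on $(\sigma_n,w_n)$ for
$$Y_n=\big(\Psi(\mathbf X_n)-\Psi(\mathbf X_{n+1})\big)^+ .$$
The strong law of large numbers for martingale differences with bounded variances gives, almost surely,
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}Y_j\le k\ln\frac1\rho+o(1).$$
Since $\ln\|\mathbf X_n\|\ge\Psi(\mathbf X_n)\ge\Psi(\mathbf X_0)-\sum_{j<n}Y_j$, this proves (6). □
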